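\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Distributed Optimization Algorithm with the Optimal Superlinear Order per Communication Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast a network of agents can minimize a sum of strongly convex functions on $\mathbb{R}^p$ when each link carries one vector per round. The DOBOC algorithm of Xu, Guo, Lu and Zhang is superlinear in its iteration count, but its rate per round is linear, its convergence is assumed, and its limit solves a penalized problem. We give an algorithm that converges to the exact minimizer from every starting point and is superlinear per round under the same assumption. It factors the Hessian along a packing of spanning trees with different roots, so no agent has to assemble this matrix. For Lipschitz Hessians, its order of convergence per round on any fixed strongly connected network is $1+(2+o(1))\tau\ln p/p$ as $p\to\infty$, where $\tau$ is the fractional packing number of spanning arborescences. We prove that this order is optimal, including the constant $2\tau$. The lower bound allows nonlinear messages, randomization, and any subexponential number of algebraic operations and Hessian evaluations. For undirected networks of bounded degree, we also determine the logarithm of the optimal order up to a constant factor, uniformly in the dimension and the diameter.
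\end{abstract}

\section{INTRODUCTION}
Let $n$ agents, linked by a communication network, seek the solution $y_*$ of
\begin{equation}
\min_{y\in\mathbb{R}^p} f(y)\triangleq\frac1n\sum_{i=1}^n f_i(y),\label{P1}
\end{equation}
where the strongly convex function $f_i$ is known only to agent $i$. In one round an agent can pass one vector of $\mathbb{R}^p$ to each neighbor, and the cost of an algorithm is its number of rounds.

In high dimension, first-order methods for \eqref{P1} are limited to linear rates \cite{scaman}, which has led to much work on second-order methods. Network Newton \cite{nn} approximates the Newton step for the penalized objective
\begin{equation}
F(x)=\sum_{i=1}^n f_i(x^i)+\frac1{2\lambda}x^T(I-W\otimes I)x,\label{P2}
\end{equation}
where $W$ is a symmetric doubly stochastic weight matrix. Xu, Guo, Lu and Zhang \cite{xu} derive the DOBOC algorithm for \eqref{P2} from optimal control. Their main theorem states that if its iterates converge, then $\|x_{k+1}-x_*\|\le c^{k+1}\|x_k-x_*\|$, where $c<1$ and $x_*$ minimizes $F$. However, iteration $k$ takes $k+1$ rounds, and for quadratic $F$ it equals $k+1$ gradient steps. The rate per round is therefore linear. The superlinear rate in \cite{liu} also needs a growing number of consensus steps. The DAN algorithm \cite{dan} uses finite-time consensus and converges globally and quadratically per iteration. When its messages are cut into vectors of $\mathbb{R}^p$, this gives order $1+\Theta(1/(np))$ per round. Its low-rank version DAN-LA is superlinear with messages of size $O(p)$, but no order is established for it.

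Lower bounds are known in other settings. For nonconvex stochastic problems, Tyurin \cite{tyurin} bounds the time needed by zero-respecting methods in terms of minimum cuts. Abelson \cite{abelson} and Luo and Tsitsiklis \cite{luo} count the real messages needed for exact computation. In particular, \cite{luo} proves an $\Omega(p^2)$ bound for an entry of $(A+B)^{-1}$ within a restricted class of two-party protocols. These results do not bound the superlinear order of an iteration that only approximates the solution.

This paper determines that order. Order $\rho$ means an error of at most $\exp(-c\rho^t)$ after $t$ rounds. We prove that the best order on every fixed strongly connected network is
\begin{equation}
\rho^*=1+(2+o(1))\,\tau\,\frac{\ln p}{p},\qquad p\to\infty,\label{main}
\end{equation}
where $\tau$ is the graph invariant in \eqref{tau}. The algorithm attaining \eqref{main} improves the theorem of \cite{xu} in three further respects, none of which needs a Lipschitz Hessian: convergence is proved from every starting point, the limit is $y_*$, and the rate is superlinear with a fixed number of rounds per iteration.

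Several ingredients are classical. Reusing a Hessian is due to Shamanskii \cite{sham}; see also \cite{brent,lazy}. Our factorization is a fan-in Cholesky method \cite{fanin} run in wavefront order \cite{oleary}, and tree packings are used for summation in \cite{tyurin,zhou}. The lower bound differentiates messages as in \cite{abelson,luo}, counts degrees as in \cite{benor}, and hides perturbations in nested regions as in \cite{ny}. The new points are a factorization that runs at the packing rate with arbitrary roots, and a matching multi-party bound for approximate solutions (Lemma \ref{Lkey}).

Section \ref{s2} specifies the model. Section \ref{s3} develops the algorithm and a variant for networks of large diameter. Section \ref{s4} proves the rates and their optimality, and Section \ref{s5} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. $\mathbb{S}^p$ is the space of real symmetric $p\times p$ matrices, $e_1$ is the first unit vector, and $\ln^+u=\max\{0,\ln u\}$. Throughout, $n,p\ge2$.

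\section{PROBLEM FORMULATION}\label{s2}
The network is a strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $\mathcal V=\{1,\dots,n\}$ with diameter $D$. An undirected edge is a pair of opposite arcs, and parallel arcs model wider links. At each time $t=0,1,\dots$, agent $i$ computes, announces an estimate $\hat y_t^i$, and places one vector of $\mathbb{R}^p$ on each outgoing arc. These vectors arrive at time $t+1$. The agents know $\mathcal G$ and the constants in Assumptions \ref{A1} and \ref{A2} of Section \ref{s4}.

An agent stores real numbers, including arbitrary constants, and may perform the following \emph{operations}:
\begin{itemize}
\item add, subtract, multiply, divide, branch on a test $u\ge0$, or draw a random number;
\item extract the $j$th real root of a polynomial with stored coefficients, provided this root is simple (for degree $e$ this counts as $e$ operations);
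\item make a \emph{query}, that is, evaluate $f_i$, $\nabla f_i$ and $\nabla^2f_i$ at a stored point.
\end{itemize}
An algorithm is \emph{admissible} if the total number of operations up to time $t$ is always at most $S(t)$, for some function with $\ln S(t)=o(t)$. It has \emph{order} $\rho>1$ if, on every instance satisfying Assumptions \ref{A1} and \ref{A2}, almost surely there is $c>0$ such that $\max_i\|\hat y^i_t-y_*\|\le\exp(-c\rho^t)$ for all large $t$. We write $\rho^*$ for the supremum of the orders of admissible algorithms.

\begin{remark}
The model covers linear solves, eigendecompositions, and low-rank or top-$k$ compression. It imposes no span condition. Some bound on the operations is needed for message size to have meaning: with $O(p^2\ln(1/\epsilon))$ operations, an agent can pack the digits of a whole Hessian, rounded to precision $\epsilon$, into one real number.
\end{remark}

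Let $d^+(\mathcal U)$ be the number of arcs leaving $\mathcal U\subseteq\mathcal V$, and define
\begin{equation}
\tau=\min\frac{d^+(\mathcal V_1)+\dots+d^+(\mathcal V_s)}{s-1}.\label{tau}
\end{equation}
The minimum is over all $s\ge2$ and all disjoint nonempty sets $\mathcal V_1,\dots,\mathcal V_s$, which need not cover $\mathcal V$. For an undirected graph with edge connectivity $\nu$, we have $\nu n/(n-1)\le\tau\le2\nu$. For example, $\tau=2$ for a path, $\tau=2n/(n-1)$ for a ring, and $\tau=n$ for a complete graph.

\section{DISTRIBUTED OPTIMIZATION METHOD VIA TREE PACKING}\label{s3}
We first show how the network can factor a Hessian in about $p/(2\tau)$ rounds, and then build the algorithm on this procedure.

\subsection{Algorithm Development}
An \emph{in-tree} is a spanning tree whose arcs all point toward its root. By forwarding partial sums in a pipeline, an in-tree of depth $d$ delivers $u$ network-wide sums of vectors to its root in at most $u+d-1$ rounds. We use the following theorem, stated with arcs reversed.

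\begin{proposition}[Frank \cite{frank}; see {\cite[Ch.~53]{schrijver}}]\label{Pfrank}
A directed multigraph contains $R$ arc-disjoint in-trees, with unrestricted roots, if and only if $\sum_{a=1}^sd^+(\mathcal V_a)\ge R(s-1)$ for all disjoint nonempty vertex sets $\mathcal V_1,\dots,\mathcal V_s$.
\end{proposition}

A minimizer in \eqref{tau} gives $\tau=R/q$ with integers $R\le|\mathcal E|$ and $q\le n-1$. Apply Proposition \ref{Pfrank} after replacing every arc by $q$ copies. This yields in-trees $\mathcal T_0,\dots,\mathcal T_{R-1}$ of $\mathcal G$ that use each arc at most $q$ times in total. Hence $q$ rounds suffice to simulate one round on all these trees at once.

Let $H=\sum_vH^v\succ0$, where agent $v$ holds $H^v\in\mathbb{S}^p$. Split the coordinates into $h\le p$ nonempty groups of size at most $\beta=\lceil p/h\rceil$. Block Gaussian elimination gives $H=C^T\operatorname{diag}(C_{11},\dots,C_{hh})^{-1}C$, where $C$ is block upper triangular, $C_{ii}\succ0$, and
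\begin{equation}
C_{ij}=H_{ij}-\sum_{l<i}C_{li}^TC_{ll}^{-1}C_{lj},\qquad i\le j.\label{chol}
\end{equation}
Assign block row $i$ to the tree $\mathcal T_{i\bmod R}$, and call the root $o(i)$ of this tree the \emph{owner} of the row.

\begin{lemma}\label{Lfac}
Every block row of $C$ can be delivered to its owner within a total of
\begin{equation}
T_{\rm f}\le\frac{h(h+1)\beta^2}{2\tau p}+2hq\Big(\frac{\beta^2}{p}+n\Big)\label{Tf}
\end{equation}
rounds. Afterwards, an agent holding $g\in\mathbb{R}^p$ can obtain $H^{-1}g$ in $2hD$ rounds.
\end{lemma}
\begin{proof}
By \eqref{chol}, $C_{ij}=\sum_vC^v_{ij}$, where
\[
C^v_{ij}=H^v_{ij}-\sum_{l<i,\ o(l)=v}C_{li}^TC_{ll}^{-1}C_{lj}.
\]
Every block of $C$ on the right is owned by $v$ and has index sum less than $i+j$. We can therefore proceed in stages $\sigma=2,\dots,2h$. In stage $\sigma$, each agent forms its terms $C^v_{ij}$ with $i+j=\sigma$, and these are summed along the trees assigned to their rows.

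The $n_\sigma$ blocks of stage $\sigma$ lie in distinct consecutive rows, so each tree handles at most $n_\sigma/R+1$ of them. Packing their entries into vectors of $\mathbb{R}^p$, the stage takes at most $q[(n_\sigma/R+1)\beta^2/p+n]$ rounds. Since $\sum_\sigma n_\sigma=h(h+1)/2$, we obtain \eqref{Tf}.

To solve a system, route the vector $g$ through $o(1),\dots,o(h)$. Owner $o(i)$ sets $g_i\leftarrow C_{ii}^{-1}g_i$ and then $g_j\leftarrow g_j-C_{ij}^Tg_i$ for $j>i$. Next route it through $o(h),\dots,o(1)$, where $o(i)$ sets $g_i\leftarrow g_i-C_{ii}^{-1}\sum_{j>i}C_{ij}g_j$, and return it. This is forward and backward substitution, and it uses at most $2h$ trips of at most $D$ rounds.
\end{proof}

Algorithm \ref{alg1} states the resulting distributed Newton method via tree packing (DNTP). Each factorization is used $K$ times. An accelerated gradient sequence runs alongside and supplies a second candidate, which guarantees global convergence. Here $\kappa=M/m$, with $m$ and $M$ from Assumption \ref{A1}.

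\begin{algorithm}[H]
\caption{DNTP.}\label{alg1}
\begin{algorithmic}[1]
\STATE Initialization: Choose integers $h,K\ge1$. Agent $1$ sets $y=z=w=y_0$ and obtains $\nabla f(y_0)$.
\FOR{$k=0,1,\dots$}
\STATE Agent $1$ broadcasts $y_k=y$, and every agent adopts it as its estimate.
\STATE The agents factor $H=\nabla^2f(y_k)$ by Lemma \ref{Lfac}, with $H^v=\nabla^2f_v(y_k)/n$.
\FOR{$l=1,\dots,K$}
\STATE Agent $1$ obtains $d=H^{-1}\nabla f(y)$ by Lemma \ref{Lfac}.
\STATE It broadcasts $y-d$ and $z$, and collects $\nabla f(y-d)$ and $\nabla f(z)$.
\STATE It replaces $y$ by a point of $\{y,y-d,z\}$ with the smallest gradient norm.
\STATE It sets $w^+=z-\nabla f(z)/M$, then $z\leftarrow w^++\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(w^+-w)$ and $w\leftarrow w^+$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 7 takes at most $4D$ rounds on shortest-path trees. Every outer iteration thus fits into a fixed number
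\begin{equation}
P\le D+T_{\rm f}+6KhD\label{period}
\end{equation}
of rounds. The number of operations per round is bounded, so DNTP is admissible.

\begin{remark}
Only the local pivot blocks $C_{ii}$ are inverted. In an undirected network, sending all entries of $H$ across a minimum cut to a single agent takes more than $p/(2\nu)$ rounds. Since $\tau>\nu$, for large $p$ the Hessian can be factored faster than it can be gathered.
\end{remark}

\subsection{A Single-Tree Variant of DNTP}
If the network is large compared with $p$, the delays in \eqref{Tf} dominate. We then take $h=1$ and $K=\lceil p/D\rceil$, and sum the Hessians along one shortest-path in-tree rooted at agent $1$. We call this variant DNTP-1. It has $T_{\rm f}\le p+D$, so
\begin{equation}
P\le8(p+D).\label{period1}
\end{equation}
DNTP-1 is a safeguarded Shamanskii method run by one agent. Our contribution for this variant is the matching lower bound.

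\section{CONVERGENCE ANALYSIS}\label{s4}
We first establish the rates of DNTP, which also apply to DNTP-1, and then bound the order of every admissible algorithm. The first result uses only the assumption of the main theorem of \cite{xu}.

\begin{assumption}\label{A1}
Each $f_i$ is of class $C^2$ and satisfies $mI\preceq\nabla^2f_i\preceq MI$ on $\mathbb{R}^p$, where $0<m<M$.
\end{assumption}

Taking $m<M$ loses nothing in the upper bounds, since $M$ may be increased. Let $w_j,z_j$ be the values of $w,z$ after $j$ executions of Step 9. They are the iterates of Nesterov's method.

\begin{proposition}[{\cite[Theorem 3.18]{bubeck}}]\label{Pagd}
Under Assumption \ref{A1}, $f(w_j)-f(y_*)\le\frac{m+M}2\|y_0-y_*\|^2e^{-j/\sqrt\kappa}$.
\end{proposition}

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, for every $y_0$ the iterates of DNTP converge to $y_*$, and
\[
\|y_{k+1}-y_*\|\le\kappa\,\omega_k^K\|y_k-y_*\|\quad\text{with }\omega_k\to0.
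\]
\end{theorem}
\begin{proof}
Put $G_k=\|\nabla f(y_k)\|$ and $R_0=\|y_0-y_*\|$. Proposition \ref{Pagd} and strong convexity give $\|w_j-y_*\|\le\sqrt{2\kappa}R_0e^{-j/(2\sqrt\kappa)}$. Hence $\|z_j-y_*\|\le3\sqrt{2\kappa}R_0e^{-(j-1)/(2\sqrt\kappa)}$. For $k\ge1$, Step 8 ensures $G_k\le\|\nabla f(z_{kK-1})\|$, so
\begin{equation}
G_k\le12M\sqrt\kappa\,R_0\,e^{-kK/(2\sqrt\kappa)}.\label{glob}
\end{equation}
This also holds for $k=0$. In particular $y_k\to y_*$. By continuity of $\nabla^2f$ at $y_*$,
\[
\omega_k\triangleq\frac1m\max_{\|u-y_k\|\le3G_k/m}\|\nabla^2f(u)-\nabla^2f(y_k)\|\to0.
\]
During iteration $k$ we have $\|\nabla f(y)\|\le G_k$. Thus $\|y-y_k\|\le2G_k/m$ and $\|d\|\le\|\nabla f(y)\|/m\le G_k/m$. It follows that
\[
\|\nabla f(y-d)\|=\Big\|\int_0^1\big(H-\nabla^2f(y-\alpha d)\big)d\;{\rm d}\alpha\Big\|\le\omega_k\|\nabla f(y)\|.
\]
Step 8 now gives $G_{k+1}\le\omega_k^KG_k$. The claim follows from $m\|y_k-y_*\|\le G_k\le M\|y_k-y_*\|$.
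\end{proof}

An explicit order requires a modulus of continuity for the Hessians.

\begin{assumption}\label{A2}
There is $L>0$ such that $\|\nabla^2f_i(u)-\nabla^2f_i(v)\|\le L\|u-v\|$ for all $i,u,v$.
\end{assumption}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and put $k_0=\big\lceil\frac{2\sqrt\kappa}{K}\ln^+\big(72\kappa^{3/2}L\|y_0-y_*\|/m\big)\big\rceil$. Then
\[
\|y_k-y_*\|\le\frac m{3L}\,2^{-(K+1)^{k-k_0}},\qquad k\ge k_0.
\]
In particular, DNTP has order $(K+1)^{1/P}$.
\end{theorem}
\begin{proof}
Let $\eta_k=3LG_k/m^2$. Then $\omega_k\le\eta_k$, so $\eta_{k+1}\le\eta_k^{K+1}$. By \eqref{glob}, $\eta_{k_0}\le1/2$. Finally, $\|y_k-y_*\|\le m\eta_k/(3L)$, and at a large time $t$ every agent holds an iterate $y_k$ with $k\ge t/P-O(1)$.
\end{proof}

\begin{remark}
These proofs use only the bounds on the Hessian of the objective and its continuity. They therefore apply to $F$ in \eqref{P2}, with constants $m$, $M+2/\lambda$ and $L$. Let agent $1$ know $W$ and $\lambda$, store $x$, send $x^i$ to agent $i$, and gather the local derivatives. With $K=p$, an iteration takes $O(np)$ rounds. So the point $x_*$ considered in \cite{xu} can also be approached globally and superlinearly per round.
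\end{remark}

We turn to the lower bound. In the next two lemmas, computations are deterministic and make no queries, so they define semialgebraic functions. The first lemma says that such a function rarely has a large logarithmic derivative.

\begin{lemma}\label{Llog}
Let $\psi:[0,1]^d\to\mathbb{R}$ be computed with at most $S$ operations, and let $\Lambda\ge1$. Outside a set of measure at most $20d\cdot4^{4S}/\sqrt\Lambda$, we have $|\partial_i\psi|\le\Lambda|\psi|$ for all $i$.
\end{lemma}
\begin{proof}
By Fubini's theorem and a union bound, we may take $d=1$. Then $\psi(u)$ is analytic except at finitely many points.

Fix one of the at most $2^S$ branches of the computation. Each computed value is determined by a polynomial equation involving $u$ and earlier values, and the product of the degrees is at most $2^S$. The Jacobian of these equations with respect to the computed values is triangular. It is nonsingular along the computation, because divisors are nonzero and extracted roots are simple. Hence the computed points lie on one-dimensional components of the complex solution set. By B\'ezout's inequality \cite{heintz}, the degrees of the components sum to at most $2^S$. Projecting to the $(u,\psi)$-plane and multiplying over the branches, we obtain a nonzero polynomial $\Phi(u,v)=\sum_ia_i(u)v^i$ of degree at most $Q=4^S$ with $\Phi(u,\psi(u))=0$.

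Let $B$ be the open set on which $\psi$ is analytic and $|\psi'|>\Lambda|\psi|>0$. Up to finitely many points, this is the exceptional set. Divide $\Phi$ by all its factors of the form $v-c$. As $\psi$ is nowhere locally constant on $B$, the identity $\Phi(u,\psi(u))=0$ persists on $B$. Consequently $|\psi|$ takes each value at most $2Q$ times on $B$.

Split $[0,1]$ into $N=\lceil\sqrt\Lambda\rceil$ equal intervals. The nonzero polynomials $a_i$ have at most $Q^2$ complex roots in total. Discard the intervals within distance $Q/N$ of such a root. Their total length is at most $4Q^3/N$. On a remaining interval $\mathcal J$ we have $|a_i'/a_i|\le N$, so each $\ln|a_i|$ varies by at most $1$.

At a point of $B\cap\mathcal J$ the terms $a_i\psi^i$ sum to zero, so the two largest moduli differ by a factor of at most $Q$. Thus $\ln|\psi|$ is within $2+\ln Q\le2Q$ of one of at most $Q^2$ numbers that depend only on $\mathcal J$. A change of variables gives
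\[
\Lambda\,|B\cap\mathcal J|\le\int_{B\cap\mathcal J}\big|(\ln|\psi|)'\big|\le2Q\cdot Q^2\cdot4Q.
\]
Hence $|B|\le4Q^3/N+8Q^4N/\Lambda\le20Q^4/\sqrt\Lambda$.
\end{proof}

Next consider $s$ parties, $2\le s\le n$. Party $a$ holds $A_a\in\mathbb{S}^p$. The entries on and above the diagonals of these matrices are independent and uniform on $[0,1]$, and we write $\theta=(A_1,\dots,A_s)$. A \emph{protocol with $\ell$ phases} runs as follows. In each phase, every party computes from its own matrix and the numbers posted earlier. At the end of each of the first $\ell-1$ phases, it posts a prescribed number of reals for all to read. The parties try to approximate
\begin{equation}
\xi(\theta)=\tfrac14H(\theta)^{-1}\bar He_1,\qquad H(\theta)=\bar H+\varepsilon\sum_aA_a,\label{xi}
\end{equation}
where $\bar H\in\mathbb{S}^p$ and $\varepsilon>0$ are known to all.

\begin{lemma}\label{Lkey}
Suppose that $mI\preceq H(\theta)\preceq MI$ and $\|\xi(\theta)\|\ge1/8$ for all $\theta$. Consider a protocol with $\ell$ phases and at most $S\ge1$ operations, in which the parties mark at most $S$ of their computed vectors as guesses. Suppose that fewer than $(s-1)p(p-1)/2$ reals are posted in total. Then, for $0<\delta<1$, with probability at least $1-\delta$ every guess $\zeta$ satisfies
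\[
\|\zeta-\xi\|\ge\varepsilon^\ell(\delta2^{-S})^{C_0},
\]
where $C_0>0$ depends only on $n,p,m,M,\ell$.
\end{lemma}
\begin{proof}
All constants in this proof depend only on $n,p,m,M,\ell$.

\emph{Step 1: directions invisible to a party.} Almost every $\theta$ has a neighborhood on which the branch is fixed and all computed values are continuous. There, the operations executed by party $a$ define analytic functions of $A_a$ and of the other parties' earlier posts, regarded as independent variables. Let $J^a_i(\theta)$ be the partial Jacobian, with respect to $A_a$, of everything party $a$ posts in phases $1,\dots,i$. Put $J_0^a=0$.

Let $v=(v_1,\dots,v_s)$ be a direction with $J^b_{i-1}v_b=0$ for all $b$. By the chain rule and induction on the phase, all posts of phases $1,\dots,i-1$ have zero derivative along $v$. If also $v_a=0$, then every argument used by party $a$ up to phase $i$ has zero derivative. For such $v$ we conclude that
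\begin{equation}
\partial_vJ^a_i=0\quad\text{if }i<\ell,\qquad\quad\partial_v\zeta=0\ \text{ for every guess of party $a$}\quad\text{if }i=\ell.\label{blind}
\end{equation}
We extend $\partial_v$ linearly to complex directions, for which \eqref{blind} remains valid.

\emph{Step 2: a perturbation that the posts miss.} The space $\{E\in\mathbb{S}^p:E\xi=0\}$ has dimension $p(p-1)/2$. The $s$-tuples from this space with zero sum form a space of dimension $(s-1)p(p-1)/2$, which exceeds the number of posts. Hence there are $E_1(\theta),\dots,E_s(\theta)\in\mathbb{S}^p$ with
\begin{equation}
J^a_{\ell-1}E_a=0,\qquad E_a\xi=0,\qquad\sum_aE_a=0,\qquad\sum_a\|E_a\|_F^2=1.\label{E}
\end{equation}
We select them by differentiating the executed operations, applying Gaussian elimination with a fixed pivot rule, and normalizing. This takes $O(S)$ operations, and the resulting functions are analytic near almost every $\theta$.

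Apply Lemma \ref{Llog} to the $O(S)$ entries of the matrices $E_a$ and of the vectors $\zeta-\xi$. With probability at least $1-\delta$, for all directions $v$,
\begin{equation}
\|\partial_vE_a\|_F\le\Lambda\max_b\|v_b\|_F,\qquad\|\partial_v(\zeta-\xi)\|\le\Lambda\|\zeta-\xi\|\max_b\|v_b\|_F,\label{tame}
\end{equation}
where $\Lambda=(2^S/\delta)^{C_1}$ for a constant $C_1$. Fix such a $\theta$, outside the null sets excluded above.

\emph{Step 3: an eigenvector.} Let $\mathbf T$ be the $sp\times sp$ matrix with blocks $\mathbf T_{ab}=E_aH^{-1}$ for $a\ne b$ and $\mathbf T_{aa}=0$. Since $\sum_aE_a=0$,
\[
\operatorname{tr}\mathbf T^2=\sum_{a\ne b}\operatorname{tr}(E_aH^{-1}E_bH^{-1})=-\sum_a\|H^{-1/2}E_aH^{-1/2}\|_F^2\le-M^{-2}.
\]
So $\mathbf T$ has a complex eigenvalue $\mu$ with $|\mu|\ge1/(M\sqrt{sp})$. Choose an eigenvector $(u_1,\dots,u_s)$ with $\max_a\|u_a\|=1$. It satisfies
\begin{equation}
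\mu u_a=E_aH^{-1}\sum_{b\ne a}u_b.\label{eig}
\end{equation}
For every $a$ there is $b\ne a$ with $\|u_b\|\ge c_0\triangleq1/(\kappa s\sqrt{sp})$. Indeed, this follows from the normalization if $\|u_a\|<1$, and from \eqref{eig} and $\|E_aH^{-1}\|\le1/m$ if $\|u_a\|=1$.

\emph{Step 4: propagation through the phases.} For $0\le i<\ell$ we construct complex symmetric matrices $X^a_i$ with
\begin{equation}
J^a_iX^a_i=0,\qquad X^a_i\xi=(\varepsilon\mu)^iu_a,\qquad\|X_i^a\|_F\le24\Lambda^i.\label{ind}
\end{equation}
For $i=0$, take $X_0^a=(u_a\xi^T+\xi u_a^T)/\|\xi\|^2-(\xi^Tu_a)\xi\xi^T/\|\xi\|^4$.

For $i\ge1$ and a given $a$, let $v_a=0$ and $v_b=X^b_{i-1}$ for $b\ne a$, and define $X^a_i=\partial_vE_a$. The norm bound follows from \eqref{tame}. By \eqref{E}, the identities $J_i^aE_a=0$ and $E_a\xi=0$ hold near $\theta$. Differentiating the first and using \eqref{blind} gives $J_i^aX_i^a=0$. From \eqref{xi},
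\begin{equation}
\partial_v\xi=-\varepsilon H^{-1}\sum_bv_b\xi.\label{dxi}
\end{equation}
Differentiating the second identity and using \eqref{eig} therefore gives
\[
X_i^a\xi=-E_a\partial_v\xi=\varepsilon(\varepsilon\mu)^{i-1}E_aH^{-1}\sum_{b\ne a}u_b=(\varepsilon\mu)^iu_a.
\]
This proves \eqref{ind}.

\emph{Step 5: the error of a guess.} Let $\zeta$ be a guess of party $a$, and choose $b\ne a$ with $\|u_b\|\ge c_0$. Let $v$ have the single nonzero component $v_b=X^b_{\ell-1}$. Then $\partial_v\zeta=0$ by \eqref{blind}. Combining \eqref{tame}, \eqref{ind} and \eqref{dxi},
\[
\varepsilon^\ell|\mu|^{\ell-1}c_0/M\le\|\partial_v(\zeta-\xi)\|\le24\Lambda^\ell\|\zeta-\xi\|.
\]
Since $2^S/\delta\ge2$, the constant factors can be absorbed into $C_0$.
\end{proof}

Applying Lemma \ref{Lkey} at smaller and smaller scales produces one instance that is hard at all times.

\begin{theorem}\label{T3}
Define $\ell$ and $T$ in either of the following ways:
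\begin{itemize}
\item[(a)] $\ell=\lceil(p-1)/(2\tau)\rceil$ and $T=\ell$;
\item[(b)] $\ell=\lceil(p-1)/(4\Delta D)\rceil$ and $T=\ell D$, if $\mathcal G$ is undirected with maximum degree $\Delta$.
\end{itemize}
For every admissible algorithm there are an instance satisfying Assumptions \ref{A1} and \ref{A2}, an agent $i$, and a constant $C_2$ such that, with probability at least $1/2$,
\[
\|\hat y^i_t-y_*\|\ge\exp\big(-C_2(\ell+1)^{t/T}\big)\qquad\text{for all }t\ge0.
\]
Consequently $\rho^*\le(\ell+1)^{1/T}$.
\end{theorem}
\begin{proof}
Fix the random numbers of the algorithm for now. Call the times $jT,\dots,(j+1)T-1$ \emph{epoch} $j$.

\emph{Step 1: an epoch as a protocol.} In case (a), take sets $\mathcal V_1,\dots,\mathcal V_s$ attaining \eqref{tau} and pick agents $i_a\in\mathcal V_a$. In case (b), let $s=2$ and pick $i_1,i_2$ at distance $D$. Suppose that $f_{i_a}$ depends on $A_a$, while all other data, including the state of the network at the start of an epoch, are known to all parties. We claim that party $a$ can reproduce the computation of $i_a$ during the epoch within a protocol that has $\ell$ phases and fewer than $(s-1)p(p-1)/2$ posts.

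In case (a), a phase is one time step. Party $a$ simulates $\mathcal V_a$ and all agents outside $\bigcup_b\mathcal V_b$, and posts the messages leaving $\mathcal V_a$. The number of posts is $(\ell-1)p\,\tau(s-1)$.

In case (b), a phase consists of $D$ time steps, and party $a$ posts the messages sent by $i_a$. The computation of $i_1$ at time $t$ depends on $A_2$ only through messages sent by $i_2$ up to time $t-D$. These belong to earlier phases, so party $1$ can reproduce that computation by simulating the agents other than $i_2$ as far as needed. The same holds with the roles exchanged. There are at most $2(\ell-1)\Delta Dp$ posts. In both cases the choice of $\ell$ proves the claim.

\emph{Step 2: the instance.} Fix a piecewise polynomial $C^3$ function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put
\[
\varphi_A(u)=\tfrac\gamma2\chi(\|u\|^2)\,u^TAu.
\]
Choose $\gamma\in(0,1]$ so small that $\nabla^2\varphi_A$ has norm at most $1$ and is $L$-Lipschitz for all $A\in\mathbb{S}^p$ with entries in $[0,1]$. Define
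\begin{equation}
r_0=\min\Big\{1,\frac m2,\frac{M-m}4\Big\},\qquad r_{j+1}=\frac{r_j}{16}\Big(\frac{\gamma r_j}n\Big)^\ell\big(\delta_j2^{-S_j}\big)^{C_0}.\label{radii}
\end{equation}
Here $\delta_j=2^{-j-2}$ and $S_j=C_3(j+1)S((j+1)T)$, where $S(\cdot)\ge1$ bounds the operations of the algorithm and $C_3$ is a sufficiently large constant. Note that $r_{j+1}\le r_j/16$.

In the instance $\mathcal I_0$, every local function is $\frac{m+M}4\|y\|^2$. Given $\mathcal I_j$ with minimizer $y^{(j)}$, let $\mathcal B_j$ be the closed ball with center $c_j=y^{(j)}-r_je_1/4$ and radius $r_j$. Draw a fresh $\theta_j=(A_1,\dots,A_s)$, and obtain $\mathcal I_{j+1}$ by adding
\[
r_j^3\,\varphi_{A_a}\big((y-c_j)/r_j\big)
\]
to $f_{i_a}$ for each $a$. This term vanishes outside $\mathcal B_j$, and its Hessian has norm at most $r_j$. Since $\sum_jr_j\le(M-m)/2$, every $\mathcal I_j$ satisfies Assumption \ref{A1}.

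We show by induction that the objective of $\mathcal I_j$ is quadratic on $\mathcal B_j$. Suppose so, let $\bar H$ be its Hessian there, and define $H$ and $\xi$ by \eqref{xi} with $\varepsilon=\gamma r_j/n$. On the ball $\|y-c_j\|\le r_j/2$, the objective of $\mathcal I_{j+1}$ is quadratic with gradient $H(y-c_j-r_j\xi)$. Moreover,
\[
\|\xi-e_1/4\|=\tfrac14\|H^{-1}(H-\bar H)e_1\|\le\frac{r_j}{4m}\le\frac18.
\]
Hence $1/8\le\|\xi\|\le3/8$ and $y^{(j+1)}=c_j+r_j\xi$. Every point of $\mathcal B_{j+1}$ is within $\frac38r_j+\frac54r_{j+1}<r_j/2$ of $c_j$, which completes the induction.

The third derivatives of the terms added at step $j$ are supported in the shell $r_j/2\le\|y-c_j\|\le r_j$. These shells are disjoint, so every $\mathcal I_j$ satisfies Assumption \ref{A2}. The series of added terms converges uniformly with its first two derivatives. The limit instance $\mathcal I_\infty$ therefore satisfies both assumptions, and its minimizer $y_*=\lim y^{(j)}$ lies in every $\mathcal B_j$.

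\emph{Step 3: the queries miss the next ball.} Call epoch $j$ \emph{good} if, in the run on $\mathcal I_{j+1}$, all query points and estimates of $i_1,\dots,i_s$ during this epoch are at distance at least $16r_{j+1}$ from $y^{(j+1)}$. These points are then at distance at least $r_{j+1}$ from $\mathcal B_{j+1}$.

Condition on $\theta_0,\dots,\theta_{j-1}$ for which the earlier epochs are good. By induction over those epochs, all earlier queries of $i_1,\dots,i_s$ avoid the supports of all later perturbations. So the state at the start of epoch $j$ does not depend on $\theta_j$, and Step 1 applies.

A query to $\mathcal I_{j+1}$ can be simulated with $O(j+1)$ algebraic operations. For each query point or estimate $u$ of $i_a$, let party $a$ mark $(u-c_j)/r_j$ as a guess. For large $C_3$, the protocol has at most $S_j$ operations and at most $S_j$ guesses. By Lemma \ref{Lkey} and \eqref{radii}, epoch $j$ is good with conditional probability at least $1-\delta_j$.

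Thus all epochs are good with probability at least $1/2$. In that event, the runs on $\mathcal I_\infty$ and $\mathcal I_{j+1}$ agree through epoch $j$. Hence $\|\hat y^{i_1}_t-y_*\|\ge r_{j+1}$ for $j=\lfloor t/T\rfloor$.

\emph{Step 4: the rate.} By \eqref{radii},
\[
\ln(1/r_{j+1})=(\ell+1)\ln(1/r_j)+O(S_j).
\]
Admissibility gives $\sum_jS_j(\ell+1)^{-j}<\infty$, so $\ln(1/r_j)=O((\ell+1)^j)$. This is the asserted bound. Neither its constant nor the distribution of $\mathcal I_\infty$ depends on the random numbers of the algorithm. By Fubini's theorem, the bound holds on some fixed instance with probability at least $1/2$ over those numbers.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} define the class of instances.
\begin{itemize}
\item[(a)] Let $p\to\infty$, with $\mathcal G$ fixed or, more generally, with $|\mathcal E|=p^{o(1)}$. Then
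\[
\rho^*=1+(2+o(1))\,\tau\,\frac{\ln p}p,
\]
and DNTP attains this expression with $h=\lceil R\ln p\rceil$ and $K=\lceil p/(\tau hD\ln p)\rceil$.
\item[(b)] For every $p\ge2$ and every connected undirected network of maximum degree $\Delta$,
\[
\frac1{16}\cdot\frac{\ln(2+p/D)}{p+D}\le\ln\rho^*\le9\Delta\cdot\frac{\ln(2+p/D)}{p+D},
\]
and DNTP-1 attains the left-hand side.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The numbers $n,D,q,R,\tau,h$ are all $p^{o(1)}$. Also $h\to\infty$ and $\beta=(1+o(1))p/h$. The first term of \eqref{Tf} is therefore $(1+o(1))p/(2\tau)$. The second is $O(qp/h)+p^{o(1)}=o(p/\tau)$, since $q/h\le1/(\tau\ln p)$. Furthermore, $K=p^{1-o(1)}$ and $KhD=o(p/\tau)$. By \eqref{period} and Theorem \ref{T2},
\[
\ln\rho^*\ge\frac{\ln(K+1)}P\ge(2-o(1))\frac{\tau\ln p}p.
\]
Theorem \ref{T3}(a) gives $\ln\rho^*\le\ell^{-1}\ln(\ell+1)=(2+o(1))\tau\ln p/p$. Both bounds tend to zero, and exponentiating proves the claim.

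(b) For DNTP-1, $(K+1)^2\ge2(1+p/D)\ge2+p/D$. The left inequality follows from Theorem \ref{T2} and \eqref{period1}. In Theorem \ref{T3}(b) we have $\ell+1\le2+p/D$ and $T\ge\max\{D,p/(8\Delta)\}\ge(p+D)/(9\Delta)$, which gives the right inequality.
\end{proof}

\section{CONCLUSION}\label{s5}
With one vector per link per round, DNTP converges globally to the exact minimizer and is superlinear in the number of rounds. For Lipschitz Hessians its error decays doubly exponentially. As the dimension grows, its order is optimal on every fixed strongly connected network, including the leading constant, which is set by the packing number $\tau$. The results assume exact real arithmetic and a known static network. We have not determined the sharp constant when the network size is polynomial in $p$, nor the optimal order for the penalized problem \eqref{P2}.

\end{document}
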